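# Matching bounds on the FDR of nested Gaussian model selection, for any signal and any variable order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacroix and Martin bounded the false discovery rate (FDR) of the model selected with the penalty $K\sigma^2D_m$ among nested Gaussian linear models, assuming that the active variables come first. Their two bounds can differ by a factor that is exponential in $K$ or in the number of active variables. We determine the true exponent and drop the ordering assumption. An explicit quantity $I$, built from a monotone regression of the signal, satisfies
$$|\log \mathrm{FDR}+I|\le C\big(L+I^{1/3}L^{2/3}\big),\qquad L=\log(D+2),$$
where $D$ is the position of the last active variable. The constant $C$ is the same for all $K\ge2$, designs, signals, noise levels and dimensions. Neither term of the remainder can be reduced. For correctly ordered variables we also obtain an exact equivalent of the FDR as $K\to\infty$, and a data-driven choice of $K$ with finite-sample FDR control.

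**Keywords.** Nested models · FDR · Gaussian regression · Monotone regression · Random walks · Penalty calibration

## 1 Introduction

### 1.1 Problem statement

One observes
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}_n),$$
where $X=(X_1,\dots,X_p)$ is deterministic and $\sigma^2$ is known. The variable $X_k$ is *active* when $\beta_k^*\ne0$. The first $r$ variables are retained, where $r$ minimizes the residual sum of squares plus $K\sigma^2r$. This rule controls the predictive risk (PR) when $K>1$ [2], and $K=2$ is Mallows' choice. We ask how its FDR depends on $K$, on the signal and on the order of the variables.

### 1.2 Related works

**The FDR of nested model selection.** The closest work is that of Lacroix and Martin [1]. They assume that the active variables are exactly $X_1,\dots,X_D$. Their Theorem 3.2 gives bounds $b\le\mathrm{FDR}\le B$ in terms of Gaussian and chi-squared probabilities. Their Corollary 3.4 places the limit points of $K^{-1}\log\mathrm{FDR}$ in $[-(D+1)/2,-1/2]$, and their Remark 3.6 gives the upper exponent $-(D+1)/4$ in a small-noise regime. They choose $K$ by inserting estimates into $B$, and assess this choice, as well as the effect of a wrong order, by simulation. We know of no later sharpening of their bounds.

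**The law of the selected dimension.** Shibata [3], Woodroofe [4] and Zhang [5] used random walk identities to describe overfitting when the signal is strong enough to make underfitting negligible. Chambaz [6] studies asymptotic error rates of order selection, and Mariani, Giorgetti and Chiani [7] tune penalties for a given overestimation probability. Monotone pooling of the signal appears in the oracle risks studied by Cui and Yang [8].

**Walks above a curve.** Concave majorants govern the leading order of Gaussian boundary non-crossing probabilities [9, 10]. Cube-root scales near a curved boundary are known from Ferrari and Spohn [11], Mallein [12], and Ott and Velenik [13]. In particular, [13] proves a correction $e^{-\Theta(n^{1/3})}$ for a lattice walk above a rescaled smooth concave curve. Our lower bound uses a strategy familiar from this literature: tilt the increments, then confine the walk to a tube at a small-deviation cost [14]. The difficulty here is uniformity, since the signal has no smoothness and the tilted variances can have very different sizes.

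**Step-up rules.** Our calibration adapts the idea of Benjamini and Hochberg [15]. Other FDR procedures for ordered hypotheses are given in [16].

### 1.3 Main contributions

**Matching non-asymptotic bounds.** Theorem 3.2 bounds the FDR above and below with the same explicit exponent, for every $K>1$. Non-active variables may occupy any positions. Proposition 3.3 shows that the remainder has the best possible order. Both bounds of [1] can miss this exponent (Section 3.3).

**Exact behavior for large $K$.** In the setting of [1], Theorem 3.4 gives the FDR up to a factor $1+o(1)$. In particular, $K^{-1}\log\mathrm{FDR}\to-(D+1)/2$.

**A calibration with a guarantee.** In the same setting, Theorem 4.1 gives a data-driven $K$ with FDR at most $\alpha$. Its fit is always within squared distance $O(\sigma^2/\alpha)$ of the fit for $K=2$.

### 1.4 Outline of the paper

Section 2 fixes the notation and Section 3 states the bounds. Section 4 treats the choice of $K$, and Section 5 discusses limitations. All formal statements are proved in Section 6.

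## 2 Model and notations

Let $q=\min(n,p)$, and let $X_1,\dots,X_q$ be linearly independent, with Gram–Schmidt basis $u_1,\dots,u_q$. For $0\le r\le q$, put $m_r=\mathrm{Span}(X_1,\dots,X_r)$ and let $X\hat\beta_{m_r}$ be the projection of $Y$ on $m_r$. The selected model is $\hat m(K)=m_{\hat D(K)}$, where $\hat D(K)$ is the largest minimizer of
$$r\longmapsto\|Y-X\hat\beta_{m_r}\|^2+K\sigma^2r .$$
We write
$$\mathrm{FDP}(m_r)=\frac{\#\{k\le r:\beta^*_k=0\}}{\max(r,1)},\qquad \mathrm{FDR}(\hat m)=\mathbb E[\mathrm{FDP}(\hat m)].$$

Let $r_0$ be the index of the first non-active variable. We assume $r_0\le q$, since otherwise the FDR is zero. Let $D$ be the index of the last active variable, capped at $q$, with $D=0$ if $\beta^*=0$. Then $r_0\le D+1$. We call the order **correct** if $r_0=D+1$. This is the assumption of [1, Theorem 3.2].

Set
$$Z_k=\langle Y,u_k\rangle/\sigma,\qquad \theta_k=\langle X\beta^*,u_k\rangle^2/\sigma^2 .$$
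The $Z_k^2$ are independent with laws $\chi_1^2(\theta_k)$, where $\chi^2_d(z)$ is the noncentral chi-squared law with $d$ degrees of freedom and mean $d+z$. For $k>D$ we have $\theta_k=0$.

The *decreasing regression* of a finite sequence is the sequence of slopes of the least concave majorant of its partial sums. Its maximal intervals of constancy are called *blocks*. On each block it equals the mean of the original sequence. Its initial sums are at least those of the original sequence, and its final sums are at most those of the original sequence. The *increasing regression* is defined symmetrically, with the greatest convex minorant.

Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change between occurrences.

## 3 Main results

### 3.1 Intuitions

By Pythagoras' theorem, $\hat D(K)$ maximizes $r\mapsto\sum_{k\le r}(Z_k^2-K)$. Ties have probability zero. As in [1, Proposition 3.1], independence gives
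$$\mathbb P(\hat D(K)=r)=Q_rP_r,\qquad \mathrm{FDR}(\hat m(K))=\sum_{r=r_0}^q\mathrm{FDP}(m_r)\,Q_rP_r,\tag{3.1}$$
where
$$Q_r=\mathbb P\Big(\sum_{k=\ell+1}^r(Z_k^2-K)>0,\ 0\le\ell<r\Big),\qquad P_r=\mathbb P\Big(\sum_{k=r+1}^\ell(Z_k^2-K)<0,\ r<\ell\le q\Big).$$

The increment $Z_k^2-K$ has mean $\theta_k-(K-1)$. Keeping a coordinate with $\theta_k<K-1$ therefore requires an unusual fluctuation, and so does dropping one with $\theta_k>K-1$. A strong coordinate can pay for weak ones that precede it, but not for those that follow it. Decreasing regression performs exactly this one-way averaging.

### 3.2 Bounds on the FDR

#### 3.2.1 Computable bounds for a correct order

Define $a_0=a_0^-=1$ and, for $j\ge1$,
$$j\,a_j(K,\theta)=\sum_{i=1}^j\mathbb P\big(\chi_i^2(i\theta)>iK\big)\,a_{j-i}(K,\theta),\qquad j\,a^-_j(K)=\sum_{i=1}^j\mathbb P(\chi_i^2<iK)\,a^-_{j-i}(K).$$
Write $a_j(K)=a_j(K,0)$.

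When the order is correct, let $B_1,\dots,B_S$ be the blocks of the decreasing regression of $(\theta_1,\dots,\theta_D)$. Denote their sizes by $d_i$ and their levels by $\nu_i^2$, where $\nu_1>\dots>\nu_S>\nu_{S+1}:=0$. If $D\ge1$, then $\nu_S>0$ because $\theta_D>0$.

**Proposition 3.1.** *Let the order be correct, $K>0$ and $D<r\le q$. Then $P_r=a^-_{q-r}(K)$, and*
$$Q_r\ge\max\Big\{a_r(K),\ a_{r-D}(K)\prod_{i=1}^Sa_{d_i}(K,\nu_i^2)\Big\},$$
$$Q_r\le\min\Big\{a_{r-D}(K),\ \min_{0\le\ell<r}\mathbb P\big(\chi^2_{r-\ell}(\theta_{\ell+1}+\dots+\theta_r)>K(r-\ell)\big)\Big\}.$$
*Replacing $Q_r$ in (3.1) by $a_r(K)$, or by $a_{r-D}(K)$, gives respectively the infimum and the supremum of the FDR over all $\beta^*$ with support $\{1,\dots,D\}$.*

Section 6.1 contains the proof. The resulting upper bound on the FDR never exceeds $B$, because [1] obtains $B$ by bounding each of these noncentral tail probabilities from above. The supremum corresponds to the classical strong-signal law of [3, 4, 5].

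#### 3.2.2 General bounds

Let $K>1$. For $\theta\ge0$ define
$$\psi(\theta)=\frac12\left(K+\theta-\sqrt{1+4K\theta}+\log\frac{1+\sqrt{1+4K\theta}}{2K}\right).$$
This function is nonnegative and vanishes only at $K-1$. Put $\rho=e^{-\psi(0)}=\sqrt K e^{(1-K)/2}<1$.

For $0\le r\le q$, let $\bar\theta^{\,r}$ be obtained by taking decreasing regressions separately on $(\theta_1,\dots,\theta_r)$ and on $(\theta_{r+1},\dots,\theta_q)$. Set
$$I_r=\sum_{k\le r}\psi\big(\min(\bar\theta^{\,r}_k,K-1)\big)+\sum_{k>r}\psi\big(\max(\bar\theta^{\,r}_k,K-1)\big),\qquad I=\min_{r_0\le r\le q}I_r .$$
Finally, put $L=\log(D+2)$, $L_r=\log(\max(r,D)+2)$ and $\Delta(x,y)=y+x^{1/3}y^{2/3}$.

**Theorem 3.2.** *There is a universal constant $C$ such that the following holds in the setting of Section 2, for every $K>1$.*

1. *For $0\le r\le q$,*
$$\Big(1-\frac1K\Big)e^{-I_r-C\Delta(I_r,L_r)}\le\mathbb P(\hat D(K)=r)\le e^{-I_r}.$$

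2. *Whatever the order of the variables,*
$$\Big(1-\frac1K\Big)e^{-I-C\Delta(I,L)}\le\mathrm{FDR}(\hat m(K))\le\Big(D+\frac1{1-\rho}\Big)e^{-I}.$$

3. *If the order is correct, then $I=I_{D+1}=\psi(0)+\sum_{i=1}^Sd_i\,\psi(\min(\nu_i^2,K-1))$, and*
$$\mathrm{FDR}(\hat m(K))\le\frac{e^{-I}}{(D+1)(1-\rho)^2}.$$

We prove this in Section 6.2. For $K\ge2$, both $1-1/K$ and $1-\rho$ are bounded away from zero, so
$$\big|\log\mathrm{FDR}(\hat m(K))+I\big|\le C\big(L+I^{1/3}L^{2/3}\big).\tag{3.2}$$
Thus $\log\mathrm{FDR}\sim-I$ along every sequence of problems with $K\ge2$ and $I/L\to\infty$, however $n,p,X,\beta^*,\sigma$ and $K$ vary.

Note that $I_r=0$ exactly when $r$ maximizes $\sum_{k\le r}(\theta_k-K+1)$. As long as such a model contains a non-active variable, $I=0$ and there is no exponential decay. This agrees with the slow decay seen for permuted variables in [1, Section 4.3.1].

#### 3.2.3 Optimality of the remainder

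The term $L$ in (3.2) is necessary. Take $K=2$, a correct order and $\theta_1,\dots,\theta_D\ge1$. Then $I=\psi(0)$ is constant, while part 3 gives $\mathrm{FDR}=O(1/D)$. The other term is also necessary, at every scale of the ratio $I/L\ge1$.

**Proposition 3.3.** *Let $K=2$. Let $M\ge1$ and $H\ge\max(5,\log_2M)$ be integers, and put $D=2^{H+1}M^3$. For every orthonormal design with $q>D$, there is a correctly ordered signal with $\beta_1^*>\dots>\beta^*_D>0$ such that*
$$cM^3L\le I\le CM^3L\qquad\text{and}\qquad\mathrm{FDR}(\hat m(2))\le e^{-I-c\Delta(I,L)}.$$

The signal is constructed in Section 6.3.

#### 3.2.4 Asymptotic analysis

When the order is correct, call $j\in\{1,\dots,d_i-1\}$ a *contact* of $B_i$ if the last $j$ values of $\theta$ in $B_i$ have mean exactly $\nu_i^2$. Let $\omega_i>0$ be the probability that a standard Brownian bridge is positive at $j/d_i$ for every contact $j$. Thus $\omega_i=1$ when $B_i$ has no contact.

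**Theorem 3.4.** *Fix $X,\beta^*,\sigma$ and let $K\to\infty$. For any order,*
$$\log\mathrm{FDR}(\hat m(K))=-\frac{r_0K}2+\sqrt K\sum_{k\le r_0}\sqrt{\bar\theta_k^{\,r_0}}+O(K^{1/3}).\tag{3.3}$$
*If the order is correct, then*
$$\mathrm{FDR}(\hat m(K))\sim\frac{e^{-K/2}}{D+1}\sqrt{\frac2{\pi K}}\ \prod_{i=1}^S\frac{\omega_i\,(K/\nu_i^2)^{(d_i-1)/4}}{\sqrt{2\pi d_i}\,(\nu_i-\nu_{i+1})}\,e^{-d_i(\sqrt K-\nu_i)^2/2}.\tag{3.4}$$

Section 6.4 gives the proof. This closes the gap in [1, Corollary 3.4].

### 3.3 Illustration in the orthogonal case

For an orthonormal design, $\theta_k=\beta_k^{*2}/\sigma^2$. Take $K=2$, $q=D+1$ and $\theta_1=\dots=\theta_D=1/2$, and let $D\to\infty$. Theorem 3.2 gives
$$\log\mathrm{FDR}(\hat m(2))=-\psi(1/2)\,D+o(D),\qquad\psi(1/2)\approx0.026 .$$

The upper bound of [1] equals
$$B=\frac1{D+1}\min\Big\{\mathbb P(\chi_1^2>2),\min_{2\le\ell\le D+1}\mathbb P\big(\chi^2_\ell>\tfrac{\ell+1}2\big)\Big\}\asymp\frac1D .$$
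In the notation of [1], the lower bound is $b=(D+1)^{-1}\sum_{\ell\le D+1}G_\ell\prod_{\ell<k\le D+1}H_k$. Here $G_\ell\le2e^{-\ell+\sqrt\ell}$ and $H_k\le\mathbb P(\chi_1^2(1/2)>2)<e^{-1}$, so $b\le e^{-D+o(D)}$. Both earlier bounds are therefore off by a factor exponential in $D$.

## 4 Trade-off between the PR and the FDR controls

Algorithm 1 of [1] seeks a value $K\ge2$ with FDR below $\alpha$ and a fit close to that of $\hat m(2)$. The following rule provably meets both aims. Put
$$A=\frac1{a_1(2)}\sum_{j\ge1}j\,a_j(2)\approx8.4,$$
and recall that $a_1(K)=\mathbb P(\chi_1^2>K)$.

**Algorithm.** Given $\alpha\in(0,1)$:

1. For $1\le r\le q$, define $\kappa_r\ge2$ by $a_1(\kappa_r)=\min\{a_1(2),\alpha r/A\}$.
2. Let $\hat r$ be the largest $r\ge1$ with $\hat D(\kappa_r)\ge r$, or $0$ if there is none.
3. Return $\hat K=\kappa_{\max(\hat r,1)}$.

**Theorem 4.1.** *For every design and every correctly ordered signal, $\mathrm{FDR}(\hat m(\hat K))\le\alpha$. Moreover, for every value of $Y$,*
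$$\|X\hat\beta_{\hat m(\hat K)}-X\hat\beta_{\hat m(2)}\|^2\le A\sigma^2/\alpha,$$
*and $\hat K=2$ whenever $\hat D(2)\ge A\,a_1(2)/\alpha$.*

The proof is in Section 6.5. In particular, the difference in predictions of [1, (4.2)] never exceeds $A\sigma^2/(\alpha n)$.

## 5 Conclusions

The FDR of nested selection is governed by the exponent $I$, up to a remainder whose worst-case order is exactly $L+I^{1/3}L^{2/3}$. This holds for any fixed order, and hence conditionally for an order learned from independent data.

Theorem 3.2 requires $K>1$, the range in which the penalty controls the PR. We have not optimized the constant in its lower bound, so Proposition 3.1 is the better source of numerical lower bounds in small problems. Unknown variance and orders computed from $Y$ itself are not covered.

## 6 Proofs of theoretical results

### 6.1 A comparison of signals

Let $\vartheta=(\vartheta_1,\dots,\vartheta_N)$ be nonnegative, let $s\in\{+,-\}$ be a sign, and let $W_j\sim\mathcal N(\sqrt{\vartheta_j},1)$ be independent. Put
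$$\xi_j=s(W_j^2-K),\qquad T_j=\xi_1+\dots+\xi_j,\qquad p_s(\vartheta)=\mathbb P(T_1>0,\dots,T_N>0),$$
with $p_s=1$ for the empty sequence. Then
$$Q_r=p_+(\theta_r,\dots,\theta_1),\qquad P_r=p_-(\theta_{r+1},\dots,\theta_q).$$
By independence, concatenated sequences satisfy
$$p_s(\vartheta)\,p_s(\vartheta')\le p_s(\vartheta,\vartheta')\le p_s(\vartheta).\tag{6.1}$$

**Lemma 6.1.** *If $\vartheta$ and $\vartheta'$ have the same length and $s\sum_{i\le j}(\vartheta_i-\vartheta_i')\ge0$ for all $j$, then $p_s(\vartheta)\ge p_s(\vartheta')$.*

*Proof.* Let $\zeta_i$ be independent standard Gaussian variables. Let $\Gamma$ be an independent compound Poisson process with rate $1/2$ and $\chi_2^2$ jumps. For $\lambda<1/2$,
$$\mathbb Ee^{\lambda(\zeta_1^2+\Gamma(\theta))}=(1-2\lambda)^{-1/2}e^{\lambda\theta/(1-2\lambda)},$$
which is the moment generating function of $\chi_1^2(\theta)$. Hence $(\sum_{i\le j}W_i^2)_{j\le N}$ has the same joint law as
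$$\Big(\sum_{i\le j}\zeta_i^2+\Gamma(\vartheta_1+\dots+\vartheta_j)\Big)_{j\le N}.$$
Use the same $\zeta$ and $\Gamma$ for both sequences. Since $\Gamma$ is nondecreasing, the two walks are ordered pathwise. ∎

**Proof of Proposition 3.1.** We use Sparre Andersen's identity [17, Section XII.7]: for a walk with i.i.d. increments and $|z|<1$,
$$1+\sum_{j\ge1}z^j\,\mathbb P(T_1>0,\dots,T_j>0)=\exp\Big(\sum_{j\ge1}\frac{z^j}j\,\mathbb P(T_j>0)\Big).$$
Differentiating in $z$ shows that $a_j(K,\theta)=p_+(\theta,\dots,\theta)$ and $a_j^-(K)=p_-(0,\dots,0)$, each with $j$ entries. This identifies $P_r$.

Lemma 6.1 with $\vartheta'=0$ gives $Q_r\ge a_r(K)$. It also shows that $Q_r$ does not increase when $(\theta_1,\dots,\theta_D)$ is replaced by its decreasing regression. Applying (6.1) block by block then gives the product bound. The upper bounds follow by discarding constraints in $Q_r$.

Finally, choose $\beta^*$ with support $\{1,\dots,D\}$ and $\theta_1,\dots,\theta_D>0$. This excludes only finitely many hyperplanes. Multiplying $\beta^*$ by a scalar tending to $0$ gives $Q_r\to a_r(K)$. Letting the scalar tend to infinity gives $Q_r\to a_{r-D}(K)$. ∎

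### 6.2 General bounds

From here on, $K>1$.

**Exponential tilting.** For $W\sim\mathcal N(\sqrt\theta,1)$ and $\lambda<1/2$, let
$$\Lambda(\lambda,\theta)=\log\mathbb Ee^{\lambda(W^2-K)}=-\tfrac12\log(1-2\lambda)+\frac{\lambda\theta}{1-2\lambda}-\lambda K .$$
Let $t=t(\theta)=2K/(1+\sqrt{1+4K\theta})\in(0,K]$, which solves $\theta t^2+t=K$. Put $\lambda(\theta)=(1-1/t)/2$. Both functions are decreasing, and $\lambda(K-1)=0$. With $u=2\lambda(\theta)$, substitution gives
$$\psi(\theta)=-\Lambda(\lambda(\theta),\theta)=\tfrac12\big(Ku^2+u+\log(1-u)\big).$$
Since $0\le-u-\log(1-u)\le\frac12u^2\max(1,t)\le\frac12Ku^2$, we obtain
$$K\lambda(\theta)^2\le\psi(\theta)\le2K\lambda(\theta)^2.\tag{6.2}$$

Tilting by $e^{\lambda(\theta)W^2}$ turns the law of $W$ into $\mathcal N(\mu,t)$, where $\mu=t\sqrt\theta=\sqrt{K-t}$. Put $\tau=\sqrt{Kt}$, so that $t\le\tau\le K$. Under the tilted law, $W^2-K$ is centered, with variance $4Kt-2t^2\in[2\tau^2,4\tau^2]$. For $y>-K$, its density satisfies
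$$f(y)\ge\frac{\exp\big(-(\sqrt{K+y}-\mu)^2/(2t)\big)}{2\sqrt{2\pi t(K+y)}} .$$
If $|y|\le\tau/2$, then $K/2\le K+y\le3K/2$ and $|\sqrt{K+y}-\mu|\le|y+t|/\sqrt{K/2}\le3\sqrt{t/2}$. If $y\ge0$, then $(\sqrt{K+y}-\mu)^2\le y+t$. Therefore
$$f(y)\ge\frac1{60\tau}\quad(|y|\le\tau/2),\qquad f(y)\ge\frac{e^{-y/(2t)}}{9\sqrt{t(K+y)}}\quad(y\ge0).\tag{6.3}$$

**One step inside a tube.** For $h>0$ let $g_h(x)=\big([x(1-x/h)]_+\big)^2$. This function vanishes outside $(0,h)$ and is nondecreasing in $h$. It is at most $h^2$, and at least $x^2/4$ on $[0,h/2]$.

**Lemma 6.2.** *Let $\xi$ be centered, with $\mathbb E\xi^2\le4\tau^2$ and density at least $1/(60\tau)$ on $[-\tau/2,\tau/2]$. For a universal $C_0$ and all $h>0$, $x\in\mathbb R$,*
$$\mathbb E\,g_h(x+\xi)\ge e^{-C_0\tau^2/h^2}g_h(x).$$

*Proof.* By scaling, take $h=1$. The hypotheses are invariant under $\xi\mapsto-\xi$, so by symmetry it suffices to treat $0<x\le1/2$. Put $\phi=x(1-x)$ and $w=(1-2x)\xi-\xi^2$. Then
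$$g_1(x+\xi)=(\phi+w)_+^2\ge\phi^2+2\phi w+w_+^2 .$$
This is an equality for $w\ge0$ and follows from convexity for $w<0$. Hence
$$\mathbb Eg_1(x+\xi)\ge\phi^2-8\tau^2\phi+\mathbb Ew_+^2 .$$

Suppose $\tau\le1/2$. If $x\ge1/4$, then $\phi\ge3/16$ and the right side is at least $\phi^2(1-43\tau^2)$. If $x<1/4$, then $w\ge\tau/16$ on the event $\{\tau/4\le\xi\le\tau/2\}$, which has probability at least $1/240$. So $\mathbb Ew_+^2\ge c_1\tau^2$ with $c_1=1/(240\cdot256)$, and we use $c_1-8\phi\ge-16\phi^2/c_1$. In both cases,
$$\mathbb Eg_1(x+\xi)\ge(1-C_1\tau^2)\,g_1(x),\qquad C_1=16/c_1 .$$
This proves the lemma for $\tau\le\tau_0:=(2C_1)^{-1/2}$.

Now let $\tau>\tau_0$. For $0\le y\le\tau_0/2\le1/4$ we have $g_1(x+y)\ge g_1(x)/4$. Thus $\mathbb Eg_1(x+\xi)\ge\frac{\tau_0}{480\tau}g_1(x)$, which suffices if $C_0$ is large enough. ∎

**The whole walk.** Given $\vartheta$ and $s$, define $\tilde\vartheta$ as follows.

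- For $s=+$, take the increasing regression of $\vartheta$, then its coordinatewise minimum with $K-1$.
- For $s=-$, take the decreasing regression of $\vartheta$, then its coordinatewise maximum with $K-1$.

**Proposition 6.3.** *Let $N\ge1$, $J=\sum_j\psi(\tilde\vartheta_j)$ and $\mathcal L=\log(N+2)$. Then*
$$e^{-J-C\Delta(J,\mathcal L)}\le p_s(\vartheta)\le e^{-J}.$$

*Proof.* Write $t_j=t(\tilde\vartheta_j)$ and $\lambda_j=\lambda(\tilde\vartheta_j)$, and set $\lambda_{N+1}=0$. For either sign, $s\lambda_j=|\lambda_j|$ is nonincreasing in $j$. So $\delta_j=|\lambda_j|-|\lambda_{j+1}|$ is nonnegative, and summation by parts gives
$$\sum_j\lambda_j(W_j^2-K)=\sum_j\delta_jT_j .$$

*Upper bound.* The last sum is nonnegative when all $T_j>0$. Hence $p_s(\vartheta)\le\exp\sum_j\Lambda(\lambda_j,\vartheta_j)$. The function $\Lambda$ is affine in its second argument, and $\lambda_j$ is constant on each block of the regression. We may therefore replace each $\vartheta_j$ by its block mean. Where that mean differs from $\tilde\vartheta_j$, we have $\lambda_j=0$ and $\Lambda(0,\cdot)=0$. The sum thus equals $-J$.

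*Reduction of the lower bound.* Lemma 6.1 gives $p_s(\vartheta)\ge p_s(\tilde\vartheta)$, so we may assume $\vartheta=\tilde\vartheta$. Let $\tilde{\mathbb P}$ be the product law in which each $W_j$ is tilted by $e^{\lambda_jW_j^2}$. Then
$$p_s(\vartheta)=e^{-J}\mathcal E,\qquad\mathcal E=\tilde{\mathbb E}\Big[e^{-\sum_j\delta_jT_j};\ T_1>0,\dots,T_N>0\Big].\tag{6.4}$$
Under $\tilde{\mathbb P}$, both $\xi_j$ and $-\xi_j$ satisfy the hypotheses of Lemma 6.2 with $\tau_j^2=Kt_j$.

If $s=-$, all $t_j\le1$. If $s=+$, the $t_j$ are nonincreasing, and we cut the sequence after the last index with $t_j>2$. Each piece is unchanged by the operation $\vartheta\mapsto\tilde\vartheta$, and the two values of $J$ add up. By (6.1) and the monotonicity of $\Delta$, it is enough to prove $-\log\mathcal E\le C\Delta(J,\mathcal L)$ in each of the following two cases.

*Case 1: all $t_j\le2$.* We use a widening tube. Set
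$$\eta=\Big(\frac{\mathcal L}{J+\mathcal L}\Big)^{1/6},\qquad h_j=\eta\sqrt{Kj},\qquad E_j=\{0<T_i<h_i\text{ for all }1\le i\le j\}.$$
On $E_N$, summation by parts, the Cauchy–Schwarz inequality and (6.2) give
$$\sum_j\delta_jT_j\le\sum_j|\lambda_j|(h_j-h_{j-1})\le\eta\sqrt K\sum_j\frac{|\lambda_j|}{\sqrt j}\le\eta\sqrt{2J\mathcal L}.$$

Let $v_j=\tilde{\mathbb E}[g_{h_j}(T_j);E_j]=\tilde{\mathbb E}[g_{h_j}(T_j);E_{j-1}]$. Lemma 6.2 and $g_{h_j}\ge g_{h_{j-1}}$ yield $v_j\ge e^{-2C_0/(\eta^2j)}v_{j-1}$ for $j\ge2$. Consequently,
$$\tilde{\mathbb P}(E_N)\ge v_N/h_N^2\ge e^{-2C_0\mathcal L/\eta^2}\,v_1/h_N^2 .$$
With $x_0=\frac12\min(\tau_1,h_1)$, (6.3) gives $v_1\ge x_0^3/(720\tau_1)$. Hence
$$v_1/h_N^2\ge c\min(\sqrt{t_1},\eta)^3/N .$$
Also $1/t_1=1-2\lambda_1\le1+2\sqrt J$ by (6.2), and $\eta^{-6}\le1+J$ because $\mathcal L\ge1$. Altogether,
$$-\log\mathcal E\le\eta\sqrt{2J\mathcal L}+\frac{2C_0\mathcal L}{\eta^2}+C\big(\mathcal L+\log(1+J)\big)\le C\Delta(J,\mathcal L).$$

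*Case 2: $s=+$ and $t_1\ge\dots\ge t_N>2$.* Here $1/4<\lambda_j<1/2$, so (6.2) gives $J\ge KN/16$. We use a narrowing tube and bound densities instead of expectations. Set
$$\eta=(KN)^{1/3}\ge1,\qquad h_j=\eta\sqrt{t_j}.$$
Let $f_j$ be the density of $\xi_j$ under $\tilde{\mathbb P}$, and define
$$F_1=f_1,\qquad F_{j+1}(y)=\int_0^\infty F_j(x)\,e^{-\delta_jx}f_{j+1}(y-x)\,dx .$$
Then $\mathcal E=\int_0^\infty F_N(x)e^{-\delta_Nx}dx$. We show by induction that $F_j\ge\gamma_jg_{h_j}$, where
$$\gamma_1=\frac{e^{-\eta}}{13\eta^8},\qquad\gamma_{j+1}=\gamma_j\exp\big(-\delta_jh_{j+1}-C_0K/\eta^2\big).$$

For $j=1$, use the second bound in (6.3), together with $g_{h_1}\le h_1^2$, $t_1\le K\le\eta^3$, $h_1\le\eta^{5/2}$ and $h_1/(2t_1)\le\eta$. For the induction step, $h_{j+1}\le h_j$ implies
$$g_{h_j}(x)e^{-\delta_jx}\ge e^{-\delta_jh_{j+1}}g_{h_{j+1}}(x),$$
and we apply Lemma 6.2 to $-\xi_{j+1}$.

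For $j<N$,
$$\delta_jh_{j+1}=\frac\eta2\Big(\frac1{t_{j+1}}-\frac1{t_j}\Big)\sqrt{t_{j+1}}\le\eta\big(t_{j+1}^{-1/2}-t_j^{-1/2}\big),$$
so these terms sum to at most $\eta$. Since $NK/\eta^2=\eta$, we get $\gamma_N\ge e^{-C\eta}$. Finally, $h_N\ge1$ and $\delta_N\le1/2$, so integration over $[0,1/2]$ gives $\mathcal E\ge c\gamma_N$. Thus $-\log\mathcal E\le C\eta\le CJ^{1/3}$. ∎

**Proof of Theorem 3.2.** The two sums defining $I_r$ are the values of $J$ for $Q_r$ and for $P_r$. Proposition 6.3 therefore gives the upper bound in part 1.

The means $j^{-1}\sum_{i\le j}\zeta_i^2$ form a nonnegative reverse martingale with expectation $1$. Doob's maximal inequality gives, for any number of entries,
$$p_-(0,\dots,0)\ge1-1/K.\tag{6.5}$$
By (6.1), $P_r\ge(1-1/K)\,p_-(\theta_{r+1},\dots,\theta_D)$, where the sequence is empty if $r\ge D$. Appending zeros to a nonnegative sequence only appends zeros to its decreasing regression. So this shortened sequence has the same $J$ as $(\theta_{r+1},\dots,\theta_q)$. Applying Proposition 6.3 to it and to $Q_r$ proves the lower bound in part 1.

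The same remark about zeros shows that
$$I_r=I_D+(r-D)\psi(0)\qquad(D\le r\le q).\tag{6.6}$$
The minimum defining $I$ is therefore attained at some $r\in[r_0,D+1]$. For this $r$, we have $\mathrm{FDP}(m_r)\ge1/(D+1)\ge e^{-L}$ and $L_r\le2L$. This proves the lower bound in part 2.

In (3.1), the terms with $r\le D$ contribute at most $De^{-I}$. By (6.6), the others contribute at most $e^{-I}/(1-\rho)$. This completes part 2.

If the order is correct, (6.6) gives $I=I_{D+1}$, which has the stated form. Moreover,
$$\mathrm{FDR}(\hat m(K))\le e^{-I}\sum_{j\ge1}\frac j{D+j}\,\rho^{j-1}\le\frac{e^{-I}}{(D+1)(1-\rho)^2}.\tag{6.7}$$
This proves part 3. ∎

### 6.3 Optimality of the remainder

**Proof of Proposition 3.3.** For $K=2$, the function $\lambda$ is a decreasing bijection from $[0,1]$ onto $[0,1/4]$. Define $0=\vartheta_1<\dots<\vartheta_{D+1}<1$ by
$$\lambda(\vartheta_j)=\lambda_j=\frac14\sqrt{\frac{M^3}{M^3+j-1}} .$$
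Take $\beta_k^*=\sigma\sqrt{\vartheta_{D+2-k}}$ for $k\le D$, and $\beta_k^*=0$ otherwise. By (6.2), $I\asymp\sum_j\lambda_j^2\asymp M^3H$. Since $H\ge\log_2M$, we have $L\asymp H$, and hence $\Delta(I,L)\asymp MH$.

Here $Q_{D+1}=p_+(\vartheta)$ and $\tilde\vartheta=\vartheta$, so (6.4) holds with $J=I$. For $1\le i\le H$, cut the range $2^iM^3<j\le2^{i+1}M^3$ into $M$ intervals of length $2l$, where $l=2^{i-1}M^2$. On this range the mean value theorem gives
$$\delta_j\ge\tfrac18M^{3/2}(2^{i+2}M^3)^{-3/2}\ge l^{-3/2}/200 .$$
For one such interval $\{j_0+1,\dots,j_0+2l\}$, put
$$U=\sum_{k=1}^l(T_{j_0+l+k}-T_{j_0+k})=\sum_{k=1}^{2l-1}\min(k,2l-k)\,\xi_{j_0+1+k}.$$
When all $T_j$ are positive, the interval contributes at least $l^{-3/2}|U|/200$ to $\sum_j\delta_jT_j$.

Under $\tilde{\mathbb P}$, the $\xi_j$ are independent and centered. Since $1\le t_j\le2$, their variances are at least $4$ and their fourth moments are uniformly bounded. So $\tilde{\mathbb E}U^2\ge l^3$ and $\tilde{\mathbb E}U^4\le C(\tilde{\mathbb E}U^2)^2$. The Paley–Zygmund inequality gives $\tilde{\mathbb P}(|U|\ge l^{3/2}/2)\ge c$, whence
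$$\tilde{\mathbb E}\exp\big(-l^{-3/2}|U|/200\big)\le e^{-c}.$$
The $MH$ variables $U$ involve disjoint sets of increments, so they are independent. Thus $\mathcal E\le e^{-cMH}$.

For $r>D+1$, the sequence defining $Q_r$ has additional initial zeros. These shift the intervals without changing the values of $\delta_j$ on them. Hence $Q_r\le e^{-I_r-cMH}$ for all $r>D$. We sum as in (6.7) and use $(D+1)(1-\rho)^2\ge1$, which holds because $D\ge64$ and $\rho<0.86$. ∎

### 6.4 Asymptotic analysis

**Proof of Theorem 3.4.** In this proof, constants may depend on $X,\beta^*,\sigma$. For fixed $\nu\ge0$,
$$\psi(\nu^2)=\tfrac12(\sqrt K-\nu)^2+O(\log K),\qquad\lambda(\nu^2)=\frac12-\frac\nu{2\sqrt K}+O(K^{-1}).\tag{6.8}$$
For large $K$ we have $I_r=\sum_{k\le r}\psi(\bar\theta^{\,r}_k)=rK/2+O(\sqrt K)$, so $I=I_{r_0}$. Now (3.2) and (6.8) give (3.3).

Assume that the order is correct. By (6.8), the right side of (3.4) is $e^{-I+O(\log K)}$. The terms of (3.1) with $r\ge D+2$ total at most $e^{-I}\rho/(1-\rho)$, which is negligible in comparison. By (6.5), $P_{D+1}\to1$. It remains to estimate $Q_{D+1}$. Call its defining event $\mathcal A$.

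*Localization.* Add the block $B_{S+1}=\{D+1\}$, with $d_{S+1}=1$. For $1\le i\le S+1$, put
$$R_i=\sum_{k\in B_i}Z_k^2,\qquad V_i=\sum_{i'\ge i}(R_{i'}-Kd_{i'}).$$
All $V_i$ are positive on $\mathcal A$. Set
$$\delta^{(1)}=\lambda(\nu_1^2)\to\tfrac12,\qquad\delta^{(i+1)}=\lambda(\nu_{i+1}^2)-\lambda(\nu_i^2)\sim\frac{\nu_i-\nu_{i+1}}{2\sqrt K}.$$
Then $\sum_i\delta^{(i)}V_i=\sum_i\lambda(\nu_i^2)(R_i-Kd_i)$. For large $K$, the exponential of this sum has expectation $e^{-I}$. Markov's inequality gives
$$\mathbb P\big(\mathcal A,\ \max_iV_i>K^{3/5}\big)\le e^{-I-cK^{1/10}},$$
which is negligible. We may thus restrict $V$ to the box $(0,K^{3/5}]^{S+1}$.

*Density on the box.* The $R_i$ are independent, with laws $\chi^2_{d_i}(d_i\nu_i^2)$. Call their densities $\varphi_i$. For $z>0$, the density of $\chi_d^2(z)$ is
$$\tfrac12e^{-(x+z)/2}(x/z)^{(d-2)/4}\,\mathrm I_{d/2-1}(\sqrt{zx}),$$
where the modified Bessel function satisfies $\mathrm I_{d/2-1}(y)\sim e^y/\sqrt{2\pi y}$ as $y\to\infty$. It follows that
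$$\varphi_i(Kd_i)\sim\frac{K^{(d_i-3)/4}\,e^{-d_i(\sqrt K-\nu_i)^2/2}}{2\sqrt{2\pi d_i}\,\nu_i^{(d_i-1)/2}}\quad(i\le S),\qquad\varphi_{S+1}(K)=\frac{e^{-K/2}}{\sqrt{2\pi K}}.$$
Moreover, $\varphi_i(Kd_i+y)\sim\varphi_i(Kd_i)e^{-\lambda(\nu_i^2)y}$ uniformly for $|y|\le K^{3/5}$, because $y^2K^{-3/2}\to0$ and $y/K\to0$. The map $R\mapsto V$ has Jacobian $1$. Uniformly on the box, the density of $V$ at $v$ is therefore equivalent to
$$\prod_{i=1}^{S+1}\varphi_i(Kd_i)\,e^{-\delta^{(i)}v_i}.$$

*Constraints inside a block.* Given the $R_i$, the directions $(Z_k)_{k\in B_i}/\sqrt{R_i}$ of the different blocks are independent. Fix a block of size $d=d_i\ge2$ and call its direction $\Omega$. Let $\mathbf e$ be the unit vector proportional to $(\mathbb EZ_k)_{k\in B_i}$.

The conditional density of $\Omega$ on the sphere is proportional to $\exp(-\varkappa\|\Omega-\mathbf e\|^2/2)$, where $\varkappa=\nu_i\sqrt{dR_i}\asymp\sqrt K$ on the box. By Laplace's method, $\sqrt\varkappa(\Omega-\mathbf e)$ converges in law to $G\sim\mathcal N(0,\mathrm{Id}-\mathbf e\mathbf e^T)$.

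Let $B^{(j)}$ consist of the last $j$ indices of the block. On the box, the remaining constraints of $\mathcal A$ in this block read
$$\sum_{k\in B^{(j)}}\Omega_k^2>\frac{jK-V_{i+1}}{R_i}=\frac jd+O(K^{-2/5}),\qquad1\le j<d .$$
By the definition of a block, $\sum_{B^{(j)}}\mathbf e_k^2\ge j/d$, with equality exactly at contacts. If $j$ is not a contact, its constraint holds with probability tending to $1$.

At a contact, multiply the constraint by $\sqrt\varkappa$. Since $K^{1/4-2/5}\to0$, the limiting constraint is $\sum_{B^{(j)}}\mathbf e_kG_k>0$. At contacts $j$ and $j'$, these Gaussian variables have covariance $\min(j,j')/d-jj'/d^2$, which is that of a Brownian bridge. The argument applies along any sequence of points of the boxes. Hence $\mathbb P(\mathcal A\mid V)\to\prod_{i\le S}\omega_i$ uniformly on the box.

*Integration.* Since $\delta^{(i)}K^{3/5}\to\infty$ for every $i$,
$$Q_{D+1}\sim\prod_{i=1}^S\omega_i\ \prod_{i=1}^{S+1}\frac{\varphi_i(Kd_i)}{\delta^{(i)}} .$$
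Substituting the equivalents above and dividing by $D+1$ gives (3.4). ∎

### 6.5 Calibration

The constant $A$ is finite, because Proposition 6.3 gives $a_j(K)\le\rho^j$.

**Lemma 6.4.** *For each $j\ge1$, the ratio $a_j(K)/a_1(K)$ is nonincreasing in $K\ge1$.*

*Proof.* Let $R=\sum_{i\le j}\zeta_i^2$ and $U=\min_{i\le j}(\zeta_1^2+\dots+\zeta_i^2)/(iR)\le1/j$. Then $a_j(K)=\mathbb P(UR>K)$. The variable $U$ depends only on the direction of $\zeta$, so it is independent of $R$.

Fix $0<u\le1/j$. The ratio of the density of $uR$ to that of $\chi^2_1$ is proportional to $x^{(j-1)/2}e^{-(1/u-1)x/2}$, which is nonincreasing on $[1,\infty)$. The quantity $\mathbb P(uR>K)/a_1(K)$ is the mean of this ratio under the law of $\chi^2_1$ given $\chi_1^2>K$. It is therefore nonincreasing in $K\ge1$. Integrating over $U$ finishes the proof. ∎

**Proof of Theorem 4.1.** Both $r\mapsto\kappa_r$ and $K\mapsto\hat D(K)$ are nonincreasing. We first check that $\hat D(\hat K)=\hat r$. If $\hat r=0$, then $\hat D(\kappa_1)=0$. Otherwise $r'=\hat D(\kappa_{\hat r})\ge\hat r$ satisfies $\hat D(\kappa_{r'})\ge r'$, so $r'=\hat r$ by maximality.

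For a correct order and $r=D+j>D$, Proposition 3.1 and Lemma 6.4 give
$$\mathbb P(\hat r=r)\le\mathbb P(\hat D(\kappa_r)=r)\le a_j(\kappa_r)\le\frac{a_j(2)}{a_1(2)}\cdot\frac{\alpha r}A .$$
Multiplying by $\mathrm{FDP}(m_r)=j/r$ and summing over $j$ yields $\mathrm{FDR}(\hat m(\hat K))\le\alpha$.

Next, let $\bar z$ be the decreasing regression of $(Z_1^2,\dots,Z_q^2)$. Then $\hat D(K)=\#\{k:\bar z_k\ge K\}$, which is zero or the end of a block. Hence
$$\sigma^{-2}\|X\hat\beta_{\hat m(\hat K)}-X\hat\beta_{\hat m(2)}\|^2=\sum_{\hat r<k\le\hat D(2)}Z_k^2=\sum_{\hat r<k\le\hat D(2)}\bar z_k .$$
For each $k$ in this range, $\hat D(\kappa_k)<k\le\hat D(2)$, so $2\le\bar z_k<\kappa_k$. In particular $\kappa_k=a_1^{-1}(\alpha k/A)$. The inverse function $a_1^{-1}$ is decreasing, so the sum is at most
$$\sum_{1\le k\le A/\alpha}a_1^{-1}(\alpha k/A)\le\frac A\alpha\int_0^1a_1^{-1}(u)\,du=\frac A\alpha\,\mathbb E\chi_1^2=\frac A\alpha .$$

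Finally, if $\hat D(2)\ge A\,a_1(2)/\alpha$, then $\kappa_{\hat D(2)}=2$. Thus $\hat r\ge\hat D(2)$ and $\hat K=2$. ∎
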